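# A Short Derivation of the Detectability Threshold in the Directed Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the detectability threshold found by Wilinski, Mazzarisi, Tantari and Lillo for the directed stochastic block model. Along a complex eigenvector of the transfer matrix, the direction of a link only changes a phase. This gives the exact growth rate of perturbations of the paramagnetic fixed point, and reduces the critical line of the asymmetric planted partition to one linear equation. As a supplement, we show for equally sized groups that a positive overlap can be reached in polynomial time above the threshold.

## I. INTRODUCTION

The groups that shape a sparse network cannot always be inferred from its links. In the undirected stochastic block model, the onset of efficient detection was located by asking when the uninformative fixed point of belief propagation (BP) becomes unstable [1]. The answer is the Kesten–Stigum condition [2], and detection above it was later established rigorously [3–5].

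Link directions carry additional information. Wilinski, Mazzarisi, Tantari and Lillo [6] quantified it by extending the stability analysis to directed networks. Their main result has two parts. When the transfer matrices of the two directions commute, the transition lies at $c\lambda=1$, where $c$ is the average degree and $\lambda$ is the largest eigenvalue of their product. For the asymmetric planted partition, this condition has a closed form. Later work treated the spectrum of the directed adjacency matrix [7], and gave a stability criterion and a recovery algorithm for a very general class of sparse models [8]. Complex weights are an established way to encode directions [9, 10]. Closest to our viewpoint, Sando and Hino [11] use the complex eigenvalues of cyclic block matrices to connect linearized BP with a non-backtracking operator.

In this paper we prove both parts of the result of [6] by following a single complex mode. The original derivation computes the product of the transfer matrices entry by entry, and then sums its Fourier series through two rounds of parity-dependent trigonometric identities. We never compute that product, and the whole calculation is replaced by the equation $1+u+zu=0$. The same mode gives the lower bound needed for instability, where [6] displays only an upper bound. The ingredients are classical: leaf perturbations come from [1, 6], and the spectrum involved is that of the carousel tournament, which is well known in combinatorics (see, e.g., [12]). The complete proof is in Section III. The Appendix, which that proof does not use, passes from instability to inference on the finite network.

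## II. MODEL

*Directed stochastic block model.* Each of $N$ nodes independently receives a label $t_i\in\{1,\dots,q\}$, equal to $a$ with probability $n_a>0$. Given the labels, each link $i\to j$ is present ($A_{ij}=1$) independently with probability $c_{t_it_j}/N$. As in [6], we assume that degrees do not reveal the groups:

$$
\sum_b c_{ab}n_b=\sum_b c_{ba}n_b=\frac c2>0\qquad\text{for all } a. \tag{1}
$$

The transfer matrices of the two link directions are

$$
T_{ab}=n_a\Big(\frac{2c_{ab}}{c}-1\Big),\qquad T^*_{ab}=n_a\Big(\frac{2c_{ba}}{c}-1\Big). \tag{2}
$$

By Eq. (1), their columns sum to zero. They are adjoint for the scalar product $\langle x,y\rangle=\sum_a\bar x_ay_a/n_a$, and for equally sized groups $T^*$ is simply the transpose of $T$. We write $\lambda$ for the largest eigenvalue of $T^*T$.

*Belief propagation and stability.* Following [1, 6], stability is defined on the random tree that describes the neighborhood of a node as $N\to\infty$. Whatever its label, each node has independent Poisson$(c/2)$ numbers of children attached by outgoing and by incoming links. The mean number of nodes at depth $d$ is therefore $c^d$. The message from node $i$ to its parent is the probability vector

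$$
\psi^i(a)\propto n_a\prod_{k\text{ child of }i}\ \sum_b c_{ab}^{A_{ik}}c_{ba}^{A_{ki}}\,\psi^k(b). \tag{3}
$$

The external field of BP does not appear, since its paramagnetic value is the same for all groups. By Eq. (1), $\psi^i=n$ is a fixed point, called paramagnetic.

We cut the tree at depth $d\ge1$ and perturb the message of each node $k$ at that depth (a *leaf*) in a random direction $\epsilon^k$, whose entries sum to zero. Given the tree, these vectors are centered, mutually uncorrelated, and normalized by $\mathbb E\|\epsilon^k\|^2\le1$. We call the perturbation *generic* if all leaves share a fixed covariance that is nondegenerate on the zero-sum vectors.

Let $\epsilon^0$ be the first-order response of the root, and let $S_d=\mathbb E\|\epsilon^0\|^2$, averaged over the tree as well. The fixed point is stable if $S_d\to0$ for all perturbations, and unstable if $S_d\to\infty$ for generic ones.

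*Asymmetric planted partition.* In this circulant model $q\ge3$ is odd, $n_a=1/q$, and, with indices taken modulo $q$,

$$
c_{a,a+k}=\begin{cases}c_{\rm in}&k=0,\\ c^{(1)}_{\rm out}&k=1,3,\dots,q-2,\\ c^{(2)}_{\rm out}&k=2,4,\dots,q-1.\end{cases} \tag{4}
$$

All rows and columns have the same sum, so Eq. (1) holds.

## III. RESULTS

*Detectability transition.* Let $T_k=T$ if the link between $k$ and its parent points to $k$, and $T_k=T^*$ otherwise. For $\psi^k=n+\epsilon^k$, the factor of child $k$ in Eq. (3) equals $\frac c2\,[1+(T_k\epsilon^k)_a/n_a]$. Since the entries of $T_k\epsilon^k$ sum to zero, the normalization does not change to first order, and

$$
\epsilon^i=\sum_{k\text{ child of }i}T_k\,\epsilon^k. \tag{5}
$$

Assume, as in [6], that $TT^*=T^*T$. By the spectral theorem there is an orthonormal basis $v_m$ with $Tv_m=\mu_mv_m$ and $T^*v_m=\bar\mu_mv_m$. In particular, $\lambda=\max_m|\mu_m|^2$.

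Each link multiplies the coordinate $\langle v_m,\epsilon\rangle$ by $\mu_m$ or by $\bar\mu_m$. Whatever the directions along its path, a leaf thus reaches the root with a factor of modulus $|\mu_m|^d$. Variances of uncorrelated terms add, so

$$
S_d=\sum_m|\mu_m|^{2d}\ \mathbb E\sum_{\text{leaves }k}|\langle v_m,\epsilon^k\rangle|^2. \tag{6}
$$

There are $c^d$ leaves on average, hence $S_d\le(c\lambda)^d$.

For the converse, let $\lambda>0$ and keep only one mode with $|\mu_m|^2=\lambda$. The entries of $v_m=Tv_m/\mu_m$ sum to zero, so a generic perturbation has variance $\sigma^2>0$ along it. Therefore

$$
\sigma^2(c\lambda)^d\le S_d\le(c\lambda)^d. \tag{7}
$$

We have proved the first part of the result, Eq. (19) of [6]. *For commuting transfer matrices, the paramagnetic fixed point is stable when $c\lambda<1$ and unstable when $c\lambda>1$, so the transition lies at*

$$
c\lambda=1. \tag{8}
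$$

*Critical line.* For the model of Eq. (4), the orthogonal vectors $(z^a)_a$ with $z^q=1$ diagonalize the circulant matrix $T$, which therefore commutes with $T^*$. The root $z=1$ has eigenvalue zero.

Take any other root $z=e^{2\mathrm i\theta}$, where $\theta=\pi m/q$ and $1\le m\le q-1$. Let $u=z+z^3+\dots+z^{q-2}$ be the sum of its odd powers. The even powers $z^2,\dots,z^{q-1}$ add up to $zu$, and all $q$ powers add up to zero. Hence

$$
1+u+zu=0,\qquad\text{so}\qquad u=\frac{-1}{1+z}=\frac{-1+\mathrm i\tan\theta}{2}. \tag{9}
$$

The constant term in Eq. (2) annihilates $(z^a)_a$. Using $zu=-1-u$, the eigenvalue of $T$ is

$$
\mu_m=\frac{2}{qc}\Big(c_{\rm in}+c^{(1)}_{\rm out}u+c^{(2)}_{\rm out}zu\Big)
=\frac{2c_{\rm in}-c^{(1)}_{\rm out}-c^{(2)}_{\rm out}+\mathrm i\big(c^{(1)}_{\rm out}-c^{(2)}_{\rm out}\big)\tan\theta}{qc}. \tag{10}
$$

Its modulus is largest when $\theta$ is closest to $\pi/2$, that is, at $\theta=\frac\pi2\pm\frac{\pi}{2q}$. This proves the second part, Eq. (20) of [6]. *The asymmetric planted partition satisfies $c\lambda>1$ exactly when*

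$$
cq^2<\Big(2c_{\rm in}-c^{(1)}_{\rm out}-c^{(2)}_{\rm out}\Big)^2+\Big(c^{(1)}_{\rm out}-c^{(2)}_{\rm out}\Big)^2\cot^2\frac{\pi}{2q}. \tag{11}
$$

The proof is complete. It also explains why the condition is a sum of two squares: assortativity and asymmetry are the real and imaginary parts of one eigenvalue.

*Overlap above the transition.* In [6], the passage from instability to successful inference rests on the cavity method and on simulations. For equally sized groups, the overlap of an estimate $\hat t$ is

$$
Q=\frac{\max_\pi\frac1N\#\{i:\pi(\hat t_i)=t_i\}-1/q}{1-1/q}, \tag{12}
$$

where $\pi$ runs over permutations of the labels. In the Appendix we use the leading mode to prove the following supplement.

*Fix known parameters satisfying Eq. (1), with $n_a=1/q$, $TT^*=T^*T$ and $c\lambda>1$. Then a randomized estimator using polynomially many arithmetic operations achieves $\liminf_{N\to\infty}\mathbb E\,Q>0$.*

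## IV. CONCLUSIONS

When the transfer matrices commute, reversing a link conjugates each eigenvalue and preserves its modulus. The directed stability problem then splits into scalar problems of the undirected kind, and both the general threshold and its closed form follow in a few lines.

The hard phase and the order of the transition, which [6] explores numerically, are outside our scope. Like [6], we do not prove that nonlinear BP converges on the finite network, or that inference is hard below the threshold.

## Appendix: Inference on the Finite Network

We prove the supplement stated after Eq. (12). The method is the self-avoiding path count of [3–5], in the form given in [5], with Hermitian weights taken from the leading mode.

*Weights.* Put $\kappa=c\lambda>1$ and $\ell=\lceil\log N/\log\kappa\rceil$. By Section III there is a vector $f$ with

$$
Tf=\mu f,\qquad T^*f=\bar\mu f,\qquad|\mu|^2=\lambda,\qquad\sum_af_a=0,\qquad\sum_a|f_a|^2=q .
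$$

For $i\ne j$ define

$$
H_{ij}=\bar\mu\Big(A_{ij}-\frac c{2N}\Big)+\mu\Big(A_{ji}-\frac c{2N}\Big)=\overline{H_{ji}}. \tag{A1}
$$

Given the labels, the weights of different unordered pairs are independent. If $t_i=a$ and $t_j=b$, then $\mathbb EH_{ij}=qK_{ab}/N$ and $\mathbb E|H_{ij}|^2\le qL_{ab}/N$, where

$$
K=\frac c2(\bar\mu T+\mu T^*),\qquad L_{ab}=\frac{\lambda(c_{ab}+c_{ba})}q+\frac{q\kappa^2}N .
$$

Here $Kf=\kappa f$ and $\|K\|\le\kappa$. The two terms of $L$ account for the variance and the squared mean. The matrix $L$ is nonnegative, with row sums $\kappa+O(1/N)$.

A *path* $\alpha$ is a sequence of distinct nodes, and $H_\alpha$ is the product of the weights of its steps. Fix the end labels $a,b$ of a path of length $m\le\ell$. Averaging over its inner labels gives

$$
\mathbb EH_\alpha=\frac{q\,(K^m)_{ab}}{N^m},\qquad\mathbb E|H_\alpha|^2\le\frac{q\,(L^m)_{ab}}{N^m}. \tag{A2}
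$$

For large $N$, both quantities have modulus at most $2q(\kappa/N)^m$.

*First moment.* Let $W_1=0$. For $j\ne1$, let $W_j=N\kappa^{-\ell}\sum_\alpha H_\alpha$, summed over the $(1-o(1))N^{\ell-1}$ paths of length $\ell$ from node $1$ to node $j$. Eq. (A2) and $Kf=\kappa f$ give

$$
\mathbb E\big[\bar f_{t_1}W_jf_{t_j}\big]=1-o(1). \tag{A3}
$$

*Second moment.* Take two such paths $\alpha,\beta$, and cut $\beta$ at every node it shares with $\alpha$. Call the resulting pieces that are not edges of $\alpha$ *detours*. Suppose there are $r$ of them, with total length $k\le\ell$.

The ends of the detours divide $\alpha$ into at most $2r+1$ segments. Each segment is either traversed entirely by $\beta$, in one of the two directions, or shares no edge or inner node with it. Segments and detours together form at most $3r+1$ edge-disjoint paths, of total length $\ell+k$, which meet only at their ends.

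Given the labels of these ends, the weights of these paths are independent. Each such path $\eta$ contributes a factor $H_\eta$, $\overline{H_\eta}$, $|H_\eta|^2$ or $H_\eta^2$ to $H_\alpha\overline{H_\beta}$. Thus Eq. (A2) yields

$$
\big|\mathbb E\,H_\alpha\overline{H_\beta}\big|\le(2q)^{3r+1}(\kappa/N)^{\ell+k}. \tag{A4}
$$

The *shape* of $\beta$ lists, for each detour in order, its length and its starting and ending positions on $\alpha$. There are at most $(\ell+1)^{3r}$ shapes with $r$ detours. For each shape there are at most $N^{\ell-1}$ choices of $\alpha$, and then at most $N^{k-r}$ choices of $\beta$. One shape therefore contributes at most

$$
(2q)^{3r+1}N^{1-r}\kappa^{k-\ell}
$$

to $\mathbb E|W_j|^2$. We sum over shapes in three cases.

- For $r=0$ we have $k=0$, and the contribution is at most $2qN\kappa^{-\ell}\le2q$.
- For $r=1$ the shape is fixed by the numbers $s,s'$ of initial and final steps shared with $\alpha$, and $\ell-k=s+s'$. The total is at most $(2q)^4\sum_{s,s'\ge0}\kappa^{-s-s'}<\infty$.
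- For $r\ge2$ the total is at most $2qN\sum_{r\ge2}\big[(2q)^3(\ell+1)^3/N\big]^r=o(1)$.

Hence, for large $N$ and a constant $C$ depending only on $q$ and $\kappa$,

$$
\mathbb E|W_j|^2\le C. \tag{A5}
$$

*Running time.* As in [5], we use color coding [13]. Color the nodes independently and uniformly with $\ell+1$ colors. A path of length $\ell$ receives all colors with probability $p=(\ell+1)!/(\ell+1)^{\ell+1}\ge e^{-\ell-1}$. Draw $R=\lceil1/p\rceil$ independent colorings, and let $w_\alpha$ be the number in which $\alpha$ receives all colors, divided by $Rp$.

We have $\mathbb Ew_\alpha=1$ and $\mathbb Ew_\alpha^2\le2$, so $0\le\mathbb Ew_\alpha w_\beta\le2$. Now replace $H_\alpha$ by $w_\alpha H_\alpha$ in $W_j$. Eq. (A3) is unchanged. Eq. (A5) still holds after doubling $C$, because we bounded each pair of paths in absolute value.

For one coloring, all the path sums are found in $O(2^\ell N^2)$ operations by recursion on the last node and the set of colors used. Since $\ell=O(\log N)$, the total cost is polynomial.

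*Assignments.* Let $B=4qC$. Put $y_j=W_j/B$ if $|W_j|\le B$, and $y_j=0$ otherwise. Since $|f_a|\le\sqrt q$, this truncation changes Eq. (A3) by at most $qC/B=1/4$. Summing over $j$, we get for large $N$

$$
\mathbb E\Big|\sum_jy_jf_{t_j}\Big|\ge\frac N{2B\sqrt q}.
$$

With one fair coin, choose the vector $x$ to be $\operatorname{Re}y$ or $\operatorname{Im}y$. By the triangle inequality, this loses at most a factor of two. Set $\hat t_j=1$ with probability $(1+x_j)/2$, and $\hat t_j=2$ otherwise.

Let $N_a$ be the size of group $a$, and let $M_a$ count its nodes with $\hat t_j=1$. Jensen's inequality and $\mathbb E|\sum_jf_{t_j}|\le\sqrt N$ give

$$
\mathbb E\Big|\sum_aM_af_a\Big|\ge\frac N{8B\sqrt q}-\frac{\sqrt N}2. \tag{A6}
$$

Choose distinct groups $g,h$ with $M_g$ maximal and $M_h$ minimal. Since $\sum_af_a=0$ and $\sum_a|f_a|\le q$, we have $|\sum_aM_af_a|\le q(M_g-M_h)$. A permutation sending $1$ to $g$ and $2$ to $h$ labels exactly $N_h+M_g-M_h$ nodes correctly. Finally, $\mathbb E\min_aN_a=N/q-O(\sqrt N)$, so Eq. (A6) gives

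$$
\liminf_{N\to\infty}\mathbb E\,Q\ge\frac1{8Bq^{3/2}}>0,
$$

as claimed.
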